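\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title{A Short Proof of the Delta-Nabla Isoperimetric Conditions,
with a Correction for Irregular Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the necessary optimality conditions of Girejko,
Malinowska and Torres for delta-nabla isoperimetric problems with smooth
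integrands and fixed endpoints. One argument yields both Euler--Lagrange
equations, for normal and abnormal extremizers alike. The original statement
is obtained unchanged on regular time scales, and for pure delta or pure
nabla problems on any time scale. We show that it is false for some mixed
problem on every irregular time scale. After one argument in each equation
is corrected, also in the definition of normality, our proof covers every
point of every time scale.
\end{abstract}


\section{INTRODUCTION}

Time scales describe processes that evolve continuously during some periods
and in steps during others. Their calculus of variations has a forward
(delta) version [\citet{B04}] and a backward (nabla) version [\citet{MT09}].
The corresponding isoperimetric problems were studied in [\citet{FT10}] and
[\citet{AT09}]. \citet{GMT11} combined the two versions in the problem of
extremizing
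\begin{equation}
\label{eq:L}
\cL(y)=\gamma_1\int_a^b L_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t
+\gamma_2\int_a^b L_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t
\end{equation}
under the conditions $y(a)=\alpha$, $y(b)=\beta$, and
\begin{equation}
\label{eq:K}
\cK(y)=k_1\int_a^b K_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t
+k_2\int_a^b K_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t=k\,.
\end{equation}
Their main result is a pair of Euler--Lagrange integral equations for
normal extremizers (Theorem~9 of the arXiv version), later extended to all
extremizers (Theorem~12). We call these the \emph{original} theorems and
equations.

The proofs known to us, including those for products [\citet{MT10}] and
compositions [\citet{DT13}] of integrals, share one scheme. Delta integrals
and derivatives are converted into nabla ones. The nabla Dubois-Reymond
lemma is then applied twice, once to make the implicit function theorem
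available and once after the Lagrange multiplier rule. The second equation
requires the opposite conversions and the delta Dubois-Reymond lemma.
Abnormal extremizers require another multiplier rule.

Here nothing is converted, and neither of those lemmas is used. We add the
delta and the nabla primitives that arise in the first variation, and a
single test function shows that their sum is affine (Lemma~\ref{lem:DBR}).
The two Euler--Lagrange equations are the backward and the forward slope of
this affine function (Theorem~\ref{thm:main}). The test function has
continuous delta and nabla derivatives, so it is a legitimate variation.
The test functions in the two older lemmas have only rd- or ld-continuous
derivatives and need not be legitimate variations. \citet{FT07} raised a
similar objection to an earlier fundamental lemma.

The original theorems cannot be proved in their full stated generality,
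because they fail whenever the time scale has a point in $(a,b)$ that is
dense on one side and scattered on the other (Example~\ref{ex:counter}).
Theorem~\ref{thm:main} changes the equations at such points only, and it
holds on an arbitrary time scale. When there are no such points, or when the
problem is purely delta or purely nabla, it gives the original theorems word
for word (Corollary~\ref{cor:original}). \citet{DT13} observed that the two
original equations differ at such points, but we have not found their
failure recorded.

Several ingredients are classical. Obtaining multipliers from the inverse
function theorem is a textbook argument, see Chapter~5 of [\citet{Tr96}].
Our test function is an average of Green's functions of the Dirichlet
problem, that is, of the familiar tent functions; for Green's functions on
time scales see [\citet{AG02}]. The description of time scale integrals by
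measures is due to \citet{G03}, see also [\citet{ET12}].


\section{PRELIMINARIES}

Our reference for the calculus on time scales is [\citet{BP01}]. Fix a time
scale $\T$ and points $a<b$ of $\T$ with $\T\cap(a,b)\neq\emptyset$. We work
on $I=[a,b]\cap\T$, and $\sigma$, $\rho$ are the jump operators of $I$. The
set $I^\kappa$ is $I$ with $b$ removed if $b$ is isolated, and $I_\kappa$ is
$I$ with $a$ removed if $a$ is isolated. Two points $s<t$ of $I$ are
\emph{adjacent} if no point of $I$ lies between them. Each pair
\begin{equation}
\label{eq:pairs}
(\rho(t),t),\quad t\in I_\kappa\,,\qquad\text{or}\qquad
(t,\sigma(t)),\quad t\in I^\kappa\,,
\end{equation}
either consists of adjacent points or equals $(r,r)$ with $r$ not isolated
in $I$. The nabla or delta derivative of a continuous function at $t$ is the
difference quotient over the pair in the first case, and the limit of the
difference quotients at $r$ in the second.

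We call $I$ \emph{regular} if $\sigma(\rho(t))=t$ on $I_\kappa$ and
$\rho(\sigma(t))=t$ on $I^\kappa$. The first identity fails exactly at the
left-dense right-scattered points of $I\cap(a,b)$, and the second exactly at
the right-dense left-scattered ones.

For $s<t$ in $I$, the integrals $\int_s^t f\,\Delta\tau$ and
$\int_s^t f\,\nabla\tau$ are Lebesgue integrals over $[s,t)\cap I$ and
$(s,t]\cap I$, respectively, against two fixed Borel measures that give
these sets the mass $t-s$ [\citet{G03}].

Let $V$ be the vector space of functions $\eta:I\to\R$ such that
$\eta(a)=\eta(b)=0$, $\eta^\Delta$ is continuous on $I^\kappa$, and
$\eta^\nabla$ is continuous on $I_\kappa$. For $\eta\in V$, $f$
rd-continuous and $g$ ld-continuous, the product rule gives
\begin{equation}
\label{eq:parts}
\begin{split}
\int_a^b f(t)\eta^\sigma(t)\Delta t
&=-\int_a^b\left(\int_a^t f(\tau)\Delta\tau\right)\eta^\Delta(t)\Delta t\,,\\
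\int_a^b g(t)\eta^\rho(t)\nabla t
&=-\int_a^b\left(\int_a^t g(\tau)\nabla\tau\right)\eta^\nabla(t)\nabla t\,.
\end{split}
\end{equation}

We also need an elementary fact about closed sets.

\begin{lemma}
\label{lem:measure}
Every nonempty relatively open set $U\subset I$ carries a Borel probability
measure whose atoms, if any, are isolated points of $I$.
\end{lemma}

\begin{proof}
If $U$ contains an isolated point, take the unit mass at that point.
Otherwise $U$ is a nonempty Polish space without isolated points, and every
such space contains a homeomorphic copy of $\{0,1\}^{\mathbb N}$
(Theorem~6.2 of [\citet{K95}]). Take the coin-tossing measure on this copy.
\end{proof}

When $I$ is regular, $U$ contains an isolated point or a real interval. A
point mass or a normalized Lebesgue measure is then enough.


\section{MAIN RESULTS}

\subsection{A DELTA-NABLA DUBOIS-REYMOND LEMMA}

\begin{lemma}
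\label{lem:DBR}
Let $A:I^\kappa\to\R$ and $B:I_\kappa\to\R$ be bounded Borel functions with
\begin{equation}
\label{eq:weak}
\int_a^b A(t)\eta^\Delta(t)\Delta t+\int_a^b B(t)\eta^\nabla(t)\nabla t=0
\quad\text{for all }\eta\in V.
\end{equation}
Then there is a constant $c$ such that
\begin{equation}
\label{eq:affine}
\int_s^t A(\tau)\Delta\tau+\int_s^t B(\tau)\nabla\tau=c\,(t-s)
\quad\text{for all }s<t\text{ in }I.
\end{equation}
\end{lemma}

\begin{proof}
The function $W(s)=\int_a^s A\,\Delta\tau+\int_a^s B\,\nabla\tau$ is
continuous. Subtracting a constant from $A$ does not affect \eqref{eq:weak},
so we may assume that $W(b)=0$ and must show that $W\equiv0$. Suppose not.
After a change of sign, the open set $U=\{W>0\}$ is nonempty. Let $m$ be a
measure on $U$ as in Lemma~\ref{lem:measure}, and put
$$
\varphi(t)=\int_U\min(t,s)\,dm(s)\,.
$$
For $t<u$ in $I$, the quotient $(\min(u,s)-\min(t,s))/(u-t)$ lies in
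$[0,1]$, equals $0$ for $s\le t$, and equals $1$ for $s\ge u$. Hence
$$
m([u,b])\le\frac{\varphi(u)-\varphi(t)}{u-t}\le m((t,b])\,.
$$
The bounds agree if $t$ and $u$ are adjacent. If one of $t,u$ is a
non-isolated point $r$ and the other tends to $r$, both bounds tend to
$m((r,b])=m([r,b])$. Therefore
$$
\varphi^\Delta(t)=m((t,b])\,,\qquad \varphi^\nabla(t)=m([t,b])\,.
$$
These functions are continuous on $I$, because $m$ has atoms only at
isolated points. So $\eta(t)=\varphi(t)-\varphi(a)-\theta(t-a)$ belongs to
$V$ when $\theta=(\varphi(b)-\varphi(a))/(b-a)$. By \eqref{eq:weak} and
Fubini's theorem,
\begin{equation*}
\begin{split}
0&=\int_a^b A(t)\,m((t,b])\,\Delta t+\int_a^b B(t)\,m([t,b])\,\nabla t
-\theta W(b)\\
&=\int_U W(s)\,dm(s)>0\,,
\end{split}
\end{equation*}
a contradiction.
\end{proof}


\subsection{DELTA-NABLA ISOPERIMETRIC PROBLEMS}

The setting is that of [\citet{GMT11}]. The numbers
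$\alpha,\beta,\gamma_1,\gamma_2,k_1,k_2,k$ are real. We write $\partial_i$
for the partial derivative in the $i$th variable, and assume that
$L_\Delta,L_\nabla,K_\Delta,K_\nabla$ are continuous on $I\times\R^2$
together with their derivatives $\partial_2$ and $\partial_3$. The class
$C^1_\diamond$ consists of the functions $y:I\to\R$ with $y^\Delta$
continuous on $I^\kappa$ and $y^\nabla$ continuous on $I_\kappa$. If
$\gamma_1=k_1=0$, the requirement on $y^\Delta$ and all delta terms below
are dropped. The same applies to the nabla terms if $\gamma_2=k_2=0$. In all
cases $V\subset C^1_\diamond$.

A function $y\in C^1_\diamond$ is \emph{admissible} if $y(a)=\alpha$,
$y(b)=\beta$ and $\cK(y)=k$. An admissible $\hat y$ is a \emph{local
extremizer} if it minimizes or maximizes $\cL$ among the admissible $y$ for
which $\|y-\hat y\|_{1,\infty}$ is sufficiently small. Here
$\|y\|_{1,\infty}$ is the sum of the suprema of $|y^\sigma|$, $|y^\rho|$,
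$|y^\Delta|$ and $|y^\nabla|$ over $I^\kappa\cap I_\kappa$. It is finite on
$V$.

As usual, $[y](t)=(t,y^\sigma(t),y^\Delta(t))$ and
$\{y\}(t)=(t,y^\rho(t),y^\nabla(t))$. We group the integrands in the pairs
$$
\bL=(\gamma_1L_\Delta,\gamma_2L_\nabla)\,,\qquad
\bK=(k_1K_\Delta,k_2K_\nabla)\,.
$$
Given $\hat y$ and a linear combination $\bF=(F_\Delta,F_\nabla)$ of $\bL$
and $\bK$, define, for $s\in I^\kappa$ and $t\in I_\kappa$,
\begin{multline*}
E_\bF(s,t)=\partial_3F_\Delta\left(s,\hat y(t),\hat y^\Delta(s)\right)
+\partial_3F_\nabla\left(t,\hat y(s),\hat y^\nabla(t)\right)\\
-\int_a^s\partial_2F_\Delta[\hat y](\tau)\Delta\tau
-\int_a^t\partial_2F_\nabla\{\hat y\}(\tau)\nabla\tau\,.
\end{multline*}

\begin{definition}
\label{def:normal}
The function $\hat y$ is an \emph{extremal} of $\bF$ if
\begin{equation}
\label{eq:EL}
E_\bF(\rho(t),t)=\text{const}\ \ \forall t\in I_\kappa\,,\qquad
E_\bF(t,\sigma(t))=\text{const}\ \ \forall t\in I^\kappa.
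\end{equation}
A local extremizer is \emph{normal} if it is not an extremal of $\bK$.
\end{definition}

\begin{theorem}[Necessary optimality conditions on an arbitrary time scale]
\label{thm:main}
Let $\hat y\in C^1_\diamond$ be a local extremizer of problem
\eqref{eq:L}--\eqref{eq:K}. Then there are numbers $\lambda_0$ and
$\lambda$, not both zero, such that both equations \eqref{eq:EL} hold, with
the same constant, for $\bH=\lambda_0\bL-\lambda\bK$. If $\hat y$ is normal,
one can take $\lambda_0=1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the multipliers.} For $\eta\in V$ let $\delta\cL(\eta)$ and
$\delta\cK(\eta)$ be the derivatives of $\cL(\hat y+\varepsilon\eta)$ and
$\cK(\hat y+\varepsilon\eta)$ at $\varepsilon=0$. Differentiation under the
integral sign shows that they exist and are linear in $\eta$. Suppose that
$(\delta\cL,\delta\cK):V\to\R^2$ is onto. Then for suitable
$\eta_1,\eta_2\in V$ the $C^1$ map
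$$
(\varepsilon_1,\varepsilon_2)\mapsto
(\cL,\cK)(\hat y+\varepsilon_1\eta_1+\varepsilon_2\eta_2)
$$
has an invertible derivative at the origin. By the inverse function theorem,
every neighborhood of the origin contains points where it takes the values
$(\cL(\hat y)\pm h,k)$ with $h>0$. This is impossible at a local extremizer.
Hence $\lambda_0\,\delta\cL-\lambda\,\delta\cK=0$ on $V$ for some
$(\lambda_0,\lambda)\neq(0,0)$.

\emph{Step 2: the integrated equation.} With $\bH=(H_\Delta,H_\nabla)$, this
says that
\begin{multline*}
\int_a^b\left(\partial_2H_\Delta[\hat y]\,\eta^\sigma
+\partial_3H_\Delta[\hat y]\,\eta^\Delta\right)\Delta t\\
+\int_a^b\left(\partial_2H_\nabla\{\hat y\}\,\eta^\rho
+\partial_3H_\nabla\{\hat y\}\,\eta^\nabla\right)\nabla t=0
\end{multline*}
for all $\eta\in V$. By \eqref{eq:parts}, this is \eqref{eq:weak} for the
bounded Borel functions
\begin{equation}
\label{eq:AB}
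\begin{split}
A(t)&=\partial_3H_\Delta[\hat y](t)
-\int_a^t\partial_2H_\Delta[\hat y](\tau)\Delta\tau\,,\\
B(t)&=\partial_3H_\nabla\{\hat y\}(t)
-\int_a^t\partial_2H_\nabla\{\hat y\}(\tau)\nabla\tau\,.
\end{split}
\end{equation}
By Lemma~\ref{lem:DBR}, the delta average of $A$ over $[s,t)$ and the nabla
average of $B$ over $(s,t]$ have a sum $c$ that does not depend on $s<t$.

\emph{Step 3: the two equations.} For adjacent $s<t$ this reads
$c=A(s)+B(t)=E_\bH(s,t)$. Now let $r$ be non-isolated. Take one of $s,t$
equal to $r$ and let the other tend to $r$. In the first average $\tau$ and
$\sigma(\tau)$ lie in $[s,t]$, and in the second $\tau$ and $\rho(\tau)$ do.
Since $\hat y$, $\hat y^\Delta$, $\hat y^\nabla$ and the integrals in
\eqref{eq:AB} are continuous at $r$, the sum of the averages tends to
$E_\bH(r,r)$. Thus $E_\bH=c$ on all the pairs \eqref{eq:pairs}.

Finally, if $\lambda_0=0$, division by $-\lambda$ shows that $\hat y$ is an
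extremal of $\bK$. For a normal extremizer we may therefore divide by
$\lambda_0$.
\end{proof}

In the notation \eqref{eq:AB}, the original equations are
\begin{align}
A(\rho(t))+B(t)&=\text{const}\quad\forall t\in I_\kappa\,,\label{eq:old1}\\
A(t)+B(\sigma(t))&=\text{const}\quad\forall t\in I^\kappa.\label{eq:old2}
\end{align}
In [\citet{GMT11}] an extremizer is called normal if these equations do not
both hold with $\bK$ in place of $\bH$. The left side of \eqref{eq:old1} is
$E_\bH(\rho(t),t)$, except that $\hat y(\sigma(\rho(t)))$ replaces
$\hat y(t)$ as the second argument of $\partial_3H_\Delta$. The left side of
\eqref{eq:old2} is $E_\bH(t,\sigma(t))$, except that
$\hat y(\rho(\sigma(t)))$ replaces $\hat y(t)$ as the second argument of
$\partial_3H_\nabla$. So, on any time scale, Theorem~\ref{thm:main} gives
\eqref{eq:old1} wherever $\sigma(\rho(t))=t$ and \eqref{eq:old2} wherever
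$\rho(\sigma(t))=t$.

\begin{corollary}[The original theorems -- cf. Theorems~9 and 12 of \citet{GMT11}]
\label{cor:original}
Assume one of the following:
\begin{itemize}
\item[(a)] $I$ is regular;
\item[(b)] $\partial_3L_\Delta$, $\partial_3L_\nabla$, $\partial_3K_\Delta$
and $\partial_3K_\nabla$ do not depend on their second argument;
\item[(c)] $\gamma_2=k_2=0$, or $\gamma_1=k_1=0$.
\end{itemize}
Then every local extremizer satisfies \eqref{eq:old1} and \eqref{eq:old2}
for some $(\lambda_0,\lambda)\neq(0,0)$. If it is normal in the original
sense, one can take $\lambda_0=1$.
\end{corollary}

\begin{proof}
We claim that \eqref{eq:EL} implies \eqref{eq:old1}--\eqref{eq:old2} for any
linear combination of $\bL$ and $\bK$. Under (a) or (b) the equations are
identical. If $\gamma_2=k_2=0$, then $B=0$ and the second equation of
\eqref{eq:EL} says that $A$ is constant on $I^\kappa$. This gives both
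original equations, because $\rho(I_\kappa)\subset I^\kappa$. The case
$\gamma_1=k_1=0$ is symmetric.

Applied to $\bK$, the claim shows that normality in the original sense
implies normality in the sense of Definition~\ref{def:normal}. Applied to
the pair $\bH$ of Theorem~\ref{thm:main}, it gives the equations.
\end{proof}

Case (c) gives, in integral form and for the class $C^1_\diamond$, the delta
conditions of [\citet{FT10}] and the nabla conditions of [\citet{AT09}]. The
problem without constraint is covered as well.

\begin{corollary}[The problem without constraint -- cf. Theorem~8 of \citet{GMT10}]
If $\hat y\in C^1_\diamond$ is a local extremizer of $\cL$ subject only to
the boundary conditions, then $\hat y$ satisfies \eqref{eq:EL} with
$\bF=\bL$.
\end{corollary}

\begin{proof}
Here $\delta\cL=0$ on $V$, so Steps 2 and 3 apply with
$(\lambda_0,\lambda)=(1,0)$.
\end{proof}


\subsection{IRREGULAR TIME SCALES}

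The next example shows that the original theorems hold for all data on $I$
only if $I$ is regular.

\begin{example}[failure of the original equations]
\label{ex:counter}
Let $I$ be any time scale interval that is not regular. Consider the problem
\begin{gather*}
\text{minimize}\ \ \cL(y)=\int_a^b\left((y^\Delta)^2+y^\sigma y^\Delta\right)\Delta t
+\int_a^b y^\rho y^\nabla\,\nabla t\,,\\
y(a)=a\,,\quad y(b)=b\,,\quad
\cK(y)=\int_a^b y^\sigma\,\Delta t=\int_a^b\sigma(t)\,\Delta t\,.
\end{gather*}
With $\mu(t)=\sigma(t)-t$ and $\nu(t)=t-\rho(t)$ we have
$$
(y^2)^\Delta=2y^\sigma y^\Delta-\mu\,(y^\Delta)^2,\qquad
(y^2)^\nabla=2y^\rho y^\nabla+\nu\,(y^\nabla)^2.
$$
Both $\int_a^b\mu\,(y^\Delta)^2\Delta t$ and
$\int_a^b\nu\,(y^\nabla)^2\nabla t$ equal the sum of $(y(t)-y(s))^2$ over
all adjacent $s<t$. Integrating the two identities and adding, we find
$$
\cL(y)=\int_a^b(y^\Delta-1)^2\Delta t+(b-a)+(b^2-a^2)\,.
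$$
So $\hat y(t)=t$ is the unique global minimizer, with or without the
constraint. Along $\hat y$,
$$
A(t)=\lambda_0(2+\sigma(t))-(\lambda_0-\lambda)(t-a)\,,\qquad
B(t)=\lambda_0\rho(t)-\lambda_0(t-a)\,,
$$
and the left sides of \eqref{eq:old1} and \eqref{eq:old2} are
\begin{gather*}
\lambda_0\bigl(2+2a+\sigma(\rho(t))-t\bigr)+\lambda(\rho(t)-a)\,,\\
\lambda_0\bigl(2+2a+\rho(\sigma(t))-t\bigr)+\lambda(t-a)\,.
\end{gather*}
At a left-dense right-scattered point $t_0\in(a,b)$, the first expression
differs from its left limit by $\lambda_0\mu(t_0)$. At a right-dense
left-scattered point $t_0\in(a,b)$, the second differs from its right limit
by $-\lambda_0\nu(t_0)$. The original equations thus force $\lambda_0=0$,
and then \eqref{eq:old2} forces $\lambda=0$. The choice
$(\lambda_0,\lambda)=(0,-1)$ shows that $\hat y$ is normal in the original
sense, so both original theorems fail. In contrast,
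\begin{equation}
\label{eq:Eexample}
E_\bH(s,t)=2\lambda_0(1+a)+\lambda(s-a)
\end{equation}
is constant for $(\lambda_0,\lambda)=(1,0)$, in agreement with
Theorem~\ref{thm:main}.

For instance, on $I=[0,1]\cup[2,3]$ with $(\lambda_0,\lambda)=(1,0)$, the
left side of \eqref{eq:old1} equals $3$ at $t=1$ and $2$ elsewhere. The left
side of \eqref{eq:old2} equals $1$ at $t=2$ and $2$ elsewhere.
\end{example}

\begin{remark}
The original proof applies the nabla Dubois-Reymond lemma to
$A\circ\rho+B$. That lemma requires ld-continuity, which this function
lacks at $t=1$ in the last instance.
\end{remark}

\begin{remark}
The definition of normality has to be corrected along with the equations.
In Example~\ref{ex:counter} exchange the two functionals, and minimize $\cK$
subject to $\cL(y)=\cL(\hat y)$ and the same boundary conditions. Then
$\hat y$ is the only admissible function. It is normal in the original
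sense, because it violates \eqref{eq:old1}--\eqref{eq:old2} for $\bL$. Yet
by \eqref{eq:Eexample} it is not an extremal of $\bK-\lambda\bL$ for any
$\lambda$. In the sense of Definition~\ref{def:normal} it is not normal.
\end{remark}


\begin{thebibliography}{99}

\bibitem[Almeida and Torres(2009)]{AT09}
R. Almeida and D. F. M. Torres, Isoperimetric problems on time scales with
nabla derivatives, \emph{J. Vib. Control} 15 (2009), 951--958.

\bibitem[Atici and Guseinov(2002)]{AG02}
F. M. Atici and G. Sh. Guseinov, On Green's functions and positive solutions
for boundary value problems on time scales, \emph{J. Comput. Appl. Math.}
141 (2002), 75--99.

\bibitem[Bohner(2004)]{B04}
M. Bohner, Calculus of variations on time scales, \emph{Dynam. Systems
Appl.} 13 (2004), 339--349.

\bibitem[Bohner and Peterson(2001)]{BP01}
M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales},
Birkh\"auser, Boston, 2001.

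\bibitem[Dryl and Torres(2013)]{DT13}
M. Dryl and D. F. M. Torres, The delta-nabla calculus of variations for
composition functionals on time scales, \emph{Int. J. Difference Equ.} 8
(2013). arXiv:1211.4368.

\bibitem[Eckhardt and Teschl(2012)]{ET12}
J. Eckhardt and G. Teschl, On the connection between the Hilger and
Radon--Nikodym derivatives, \emph{J. Math. Anal. Appl.} 385 (2012),
1184--1189.

\bibitem[Ferreira and Torres(2007)]{FT07}
R. A. C. Ferreira and D. F. M. Torres, Remarks on the calculus of variations
on time scales, 2007. arXiv:0706.3152.

\bibitem[Ferreira and Torres(2010)]{FT10}
R. A. C. Ferreira and D. F. M. Torres, Isoperimetric problems of the
calculus of variations on time scales, \emph{Contemp. Math.} 514 (2010),
123--131.

\bibitem[Girejko et~al.(2010)]{GMT10}
E. Girejko, A. B. Malinowska and D. F. M. Torres, A unified approach to the
calculus of variations on time scales, \emph{Proceedings of 2010 CCDC},
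Xuzhou, 595--600. arXiv:1005.4581.

\bibitem[Girejko et~al.(2011)]{GMT11}
E. Girejko, A. B. Malinowska and D. F. M. Torres, Delta-nabla optimal
control problems, \emph{J. Vib. Control} 17 (2011). arXiv:1007.3399.

\bibitem[Guseinov(2003)]{G03}
G. Sh. Guseinov, Integration on time scales, \emph{J. Math. Anal. Appl.} 285
(2003), 107--127.

\bibitem[Kechris(1995)]{K95}
A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, New York,
1995.

\bibitem[Malinowska and Torres(2010)]{MT10}
A. B. Malinowska and D. F. M. Torres, Delta-nabla isoperimetric problems,
2010. arXiv:1010.2956.

\bibitem[Martins and Torres(2009)]{MT09}
N. Martins and D. F. M. Torres, Calculus of variations on time scales with
nabla derivatives, \emph{Nonlinear Anal.} 71 (2009), e763--e773.

\bibitem[Troutman(1996)]{Tr96}
J. L. Troutman, \emph{Variational Calculus and Optimal Control}, 2nd ed.,
Springer, New York, 1996.

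\end{thebibliography}

\end{document}
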